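# A balancing mechanism for neural networks with static synapses and weak currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politi and Torcini proposed that short-term depression lets a strongly coupled network balance excitation and inhibition without strong external currents or fine tuning. We ask how far the plasticity can be dispensed with. We keep the synapses static and the in-degree statistics uniform, but let excitatory neurons differ in the number of their excitatory targets. Balance is then impossible, for any neuron model, if a ratio $\theta$ of the four couplings lies outside the range of the normalized out-degrees. This bound is sharp. For every $\theta$ strictly inside the range, we construct a deterministic spiking network whose time-averaged activity is balanced from every initial condition. The construction uses non-leaky neurons, instantaneous pulses delivered in a prescribed order, and a small but size-independent coupling constant. For diluted binary networks with lognormal out-degrees, no smallness is needed. If $\theta>1$ and inhibition is fast enough and unsaturated, any positive correlation between out-degree and a Gaussian excitability yields a locally stable, asynchronous and persistently fluctuating balanced state.

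**The classical theory of cortical balance relies on external currents that grow with the connectivity, and these are not supported by experiments. Synaptic depression offers a way out, because it weakens recurrent excitation when the activity rises. Here we show that a population can behave in the same way although none of its synapses ever changes. If the most excitable neurons also have the most excitatory targets, rising activity recruits neurons whose spikes count for less. We prove, in two idealized models, that this sustains a balanced regime with weak currents over an open set of couplings.**

When a neuron receives $K$ synapses of strength $1/\sqrt K$, its excitatory and inhibitory currents are both of order $\sqrt K$. Requiring that they cancel imposes two linear equations on the two population rates [1]. With external currents of order $\sqrt K$, these equations are inhomogeneous and generically solvable. Experiments, however, point to currents of order one [2]. The equations are then homogeneous, and a nonzero solution requires a special combination of couplings, such as the one studied in Ref. [3].

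One remedy is sparse balance, where very broadly distributed weights sustain a vanishing fraction of active neurons [4]. Politi and Torcini [5] instead introduced short-term depression (STD) of the excitatory-to-excitatory synapses, and supported the proposal with a self-consistent approximation and simulations. They attributed its success to the nonlinearity of the synapses, and suggested that other nonlinearities, such as adaptation, could serve as well. Angulo-Garcia and Torcini [6] later developed the stability analysis and the dynamical mean-field theory of the STD mechanism for rate models.

Several ingredients used below are known from other settings. Pyle and Rosenbaum [7] showed that heterogeneous out-degrees can restore balance in strongly driven networks with heterogeneous in-degrees. The amplification of input patterns by non-normal or singular connectivity was studied by Murphy and Miller [8] and by Ebsch and Rosenbaum [9], and balance with general low-rank connectivity by Landau and Sompolinsky [10]. On the rigorous side, MacLaurin and Vilanova [11] derived finite-time limit equations for stochastic all-to-all networks that start in balance.

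In this paper, we show that balance with weak currents requires neither plasticity nor tuned couplings. We first give an elementary necessary condition, valid for all neuron models. Our main result is a spiking network that attains this condition, with a proof that covers all initial conditions and the infinite-time limit at finite size. We then establish asynchrony and persistent fluctuations in the binary model of Ref. [1]. All proofs are in the Supplementary Material.

***The model.*** There are $N$ excitatory and $N$ inhibitory neurons. Averages over the two populations are written $\langle\cdot\rangle_e$ and $\langle\cdot\rangle_i$. We set $\langle y\rangle=\langle y\rangle_e+\langle y\rangle_i$, $\|y\|^2=\langle y^2\rangle$ and $y^\pm=\max(\pm y,0)$.

Each link $k\to j$, including $j=k$, is present independently. Its probability is $p^i$ if $k$ is inhibitory, $p^e$ if $k$ is excitatory and $j$ inhibitory, and $p^ea_k$ if both are excitatory. The normalized out-degrees $a_k$ have mean one and lie in $[a_{\min},a_{\max}]\subset[0,1/p^e]$. Their distribution converges, as $N\to\infty$, to a law $\rho$ whose support contains both end points. Thus all neurons of a population have the same in-degree statistics, with means $K^{e/i}=p^{e/i}N$. The graph of Ref. [5] is the case $a_k\equiv1$.

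A link onto population $x\in\{e,i\}$ has the fixed weight $J_{jk}=g^x_e/\sqrt{K^e}$ or $J_{jk}=-g^x_i/\sqrt{K^i}$, according to the type of $k$. All $g$ are positive. We put $\beta^x_y=g^x_y\sqrt{p^y}$ and

$$
\theta=\frac{g^e_i\,g^i_e}{g^e_e\,g^i_i},\qquad q=\frac{\beta^i_e}{\beta^i_i},\qquad r=\frac{g^e_i}{g^i_i}. \tag{1}
$$

The STD mechanism requires $\theta<1$ [5].

Let $X=J-\mathbb EJ$. For any vector $n$ and any neuron $j$ of population $x$, we have $(Jn)_j=\mu^x+(Xn)_j$, where

$$
\mu^i=\sqrt N\beta^i_i\,\big(q\langle n\rangle_e-\langle n\rangle_i\big),\qquad
\mu^e=r\mu^i+\sqrt N\beta^e_e\,\langle(a-\theta)n\rangle_e . \tag{2}
$$

We call the graph *typical* if $X$ has operator norm at most $M$, and each column of $X$, summed over either population, has modulus at most $M\sqrt{\ln N}$. The entries of $X$ are independent, centered and $O(N^{-1/2})$. Such a matrix has bounded norm except with exponentially small probability [12], and Hoeffding's inequality controls the column sums. We fix $M$, independent of $N$, so that the graph is typical with probability tending to one.

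For the construction we use pulse-coupled phase oscillators with a flat phase response curve, that is, non-leaky integrate-and-fire neurons. If $n_j(t)$ counts the spikes of neuron $j$, then

$$
\phi_j(t)=\phi_j(0)+\omega_jt+G\,(Jn(t))_j-d_jn_j(t). \tag{3}
$$

Here $\omega_j$ is an external current of order one and $G>0$ is the overall coupling constant. The firing threshold is $1$, and a spike lowers the neuron's own phase by $d_j\ge1$. A value $d_j>1$ is a simple form of adaptation.

Since pulses are instantaneous, simultaneous spikes must be ordered. As in Ref. [13], they are emitted one at a time. If some inhibitory phase is at or above threshold, the inhibitory neuron with the largest phase fires. Otherwise, the excitatory neuron with the largest phase fires, if it is at or above threshold. Time advances only when all phases are below threshold.

***Self-consistent approach.*** With static synapses and pulses of unit area, time-averaged rates $\nu_j$ produce time-averaged currents $J\nu$, whatever the neuron model. Put $\nu^{e/i}=\langle\nu\rangle_{e/i}$ and $B=\max_x|\langle J\nu\rangle_x|$. Following Ref. [5], we call a regime *balanced* if, as $N\to\infty$, $B$ stays bounded and $\nu^e,\nu^i$ stay bounded away from zero and infinity.

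**Theorem 1.** *There is a constant $C$ such that, for large $N$, every typical graph and every vector $\nu\ge0$,*

$$
|\langle(a-\theta)\nu\rangle_e|\le C\,\frac{B+\nu^e\sqrt{\ln N}}{\sqrt N}. \tag{4}
$$

*If $\theta\notin[a_{\min},a_{\max}]$, then $\nu^e+\nu^i\le CB/\sqrt N$, so no balanced regime exists.*

On the graph of Ref. [5], therefore, no intrinsic property of the neurons can replace STD when $\theta\neq1$. This includes adaptation. An adaptation current of order $\sqrt N$ can offset a diverging synaptic current [14], but excitation and inhibition then do not cancel each other.

Equation (4) also indicates what to do. The rate-weighted out-degree $\langle a\nu\rangle_e/\nu^e$ must equal $\theta$, just as the synaptic efficacy must in Ref. [5]. We let this ratio depend on the activity through the following assumptions.

- Excitatory neurons have $\omega_j=\omega(a_j)$ and $d_j=d(a_j)$. On $[a_{\min},a_{\max}]$, the function $\omega$ is continuously differentiable with $\omega'>0$, and $d\ge1$ is continuous.
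- Inhibitory neurons have $d_j=1$ and arbitrary currents $\omega_j\in[0,\omega^i]$.

The functions $\omega$ and $d$ and the bound $\omega^i$ do not depend on $N$.

If $X$ is neglected, all excitatory neurons receive the same synaptic current. Their rates and the balance condition then read

$$
\nu^*_j=\frac{[\lambda+\omega_j-\omega(\theta)]^+}{d_j},\qquad \langle(a-\theta)\nu^*\rangle_e=0, \tag{5}
$$

where $\lambda$ parametrizes the common current. At very low activity only the most excitable neurons fire, and the weighted out-degree is close to $a_{\max}$. At high activity it approaches

$$
a_d=\frac{\int (a/d)\,\mathrm d\rho}{\int (1/d)\,\mathrm d\rho},
$$

which equals $1$ when $d\equiv1$. This suggests that every $\theta$ between $a_d$ and $a_{\max}$ can be balanced.

***Mean Firing Rates.*** The next theorem confirms this for the full dynamics on the quenched random graph.

**Theorem 2.** *Consider the network (3), with the firing rule and the assumptions above, and suppose that*

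$$
a_d<\theta<a_{\max},\qquad \omega(\theta)>r\,\omega^i. \tag{6}
$$

*There is a constant $C$, independent of $N$ and $G$, with the following property. If*

$$
\delta:=G+\frac1{G\sqrt N}\le\frac1C,
$$

*then Eq. (5) has a unique solution $\lambda>0$, and $1/C\le\langle\nu^*\rangle_e\le C$. Moreover, for every typical graph and every initial condition, only finitely many spikes occur in finite time, $n(t)/t$ is bounded as $t\to\infty$, and each of its limit points $\nu$ satisfies*

$$
\langle(\nu-\nu^*)^2\rangle_e^{1/2}\le C\delta,\qquad |\nu^i-q\nu^e|\le C\delta,\qquad \|GJ\nu\|\le C. \tag{7}
$$

Hence the network is balanced for every sufficiently small fixed $G$. It remains strongly coupled, since the excitatory and inhibitory currents separately grow as $G\sqrt N$. The last bound in (7) shows that they cancel in mean square over the neurons, and not just on average.

As an example, take $d\equiv1$, $a$ uniform on $[0,2]$, and $\omega(a)=\omega_0+ba$. For $N\to\infty$, Eq. (5) gives

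$$
\langle\nu^*\rangle_e=
\begin{cases}
\dfrac{b}{3(\theta-1)}, & 1<\theta\le\frac43,\\[2mm]
\dfrac{9b}{4}\,(2-\theta)^2, & \frac43\le\theta<2 .
\end{cases} \tag{8}
$$

The activity is proportional to the spread of the weak currents. In the first range, the positive part in (5) is inactive, so the rate equations contain no nonlinearity at all. There $\langle a\nu^*\rangle_e=\langle\nu^*\rangle_e+\mathrm{Cov}(a,\omega)$, and the covariance supplies the inhomogeneous term that the classical theory obtains from a strong drive.

The couplings of Ref. [5], for which $\theta=r=1/4$ and $q=1$, are also covered. Give half of the excitatory neurons $a=0$, $d=1$, $\omega=45$ Hz, and the other half $a=2$, $d=14$, $\omega=55$ Hz. With $\omega^i=50$ Hz, condition (6) holds. Equation (5) gives $10$ Hz and $10/7$ Hz for the two halves, so both population rates are $40/7$ Hz up to $O(\delta)$.

***Fluctuations.*** Theorem 2 concerns time averages at small $G$. To address asynchrony at arbitrary coupling strength, we turn to the binary network of Ref. [1].

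Each neuron has a state $S_j\in\{0,1\}$, updated at the times of a Poisson clock. The clock has rate $1$ for excitatory and $1/\tau$ for inhibitory neurons. An update sets $S_j=1$ exactly when $\omega_j+(JS)_j>0$. We take $p^e=p^i=K/N$, with link probabilities capped at one, and let $N\to\infty$ before $K\to\infty$.

The currents are Gaussian, with means $\bar\omega^{e/i}$ and variance $\Delta^2>0$, all independent of $K$. For an excitatory neuron, $(\ln a,\omega)$ is jointly Gaussian, with $\mathbb Ea=1$ and $\mathrm{Cov}(\ln a,\omega)=\gamma$. These parameters are independent from neuron to neuron. Let $\Phi$ be the standard normal distribution function, and put

$$
\sigma_e^2(m)=\Delta^2+\big[(g^e_e)^2\theta+(g^e_i)^2q\big]m .
$$

**Theorem 3.** *For every $\theta>1$ and every $\gamma>0$, the equation*

$$
\Phi^{-1}(\theta m)-\Phi^{-1}(m)=\gamma/\sigma_e(m) \tag{9}
$$

*has a unique solution $m_\circ\in(0,1/\theta)$. Suppose that $qm_\circ<1$, which is automatic if $g^e_e\le g^e_i$, and that $\tau<\tau_c$, with $\tau_c>0$ given in (23). Then the following hold in the limit $N\to\infty$, for all large $K$.*

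*(i) The equations for the population activities have a locally asymptotically stable fixed point. As $K\to\infty$, its excitatory and inhibitory activities tend to $m_\circ$ and $qm_\circ$, while the input currents keep bounded means and variances.*

*(ii) In the network started at this fixed point, as specified in the proof, any fixed number of neurons evolve independently.*

*(iii) In that network, a randomly chosen neuron of either population satisfies $\mathbb P[S(t)\ne S(t')]\ge c$ whenever $|t-t'|\ge1$, with $c>0$ independent of $K$, $t$ and $t'$.*

The state is thus asynchronous, and neither frozen nor periodic. An arbitrarily weak positive correlation prevents the activity from vanishing with $K$, although $m_\circ$ is then small. The excitatory population is unimodal here, so the mechanism needs no separate cell class.

***Robustness of the mechanism.*** The conditions (6) are strict inequalities, and the constants in Theorem 2 are uniform over compact sets of couplings that satisfy them. One choice of neurons therefore works for an open set of couplings.

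Moreover, the choice $d(a)=D^{\,a-a_{\min}}$ gives $a_d\to a_{\min}$ as $D\to\infty$, and the second condition in (6) can always be met by shifting $\omega$. Theorems 1 and 2 thus match.

**Corollary.** *On the massively coupled graphs above, with static synapses and external currents of order one, balance is achieved by suitable neurons if $a_{\min}<\theta<a_{\max}$. It is achieved by none if $\theta\notin[a_{\min},a_{\max}]$.*

Like Ref. [5], we assume that all neurons of a population share the same in-degree statistics. This is what makes $\mu^e$ common to all excitatory neurons. We claim no robustness against structural heterogeneity of the in-degrees, which is known to disrupt balance [7, 14].

***Conclusions.*** What STD contributes to balance is a mean efficacy per excitatory spike that depends on the activity. A correlation between excitability and out-degree provides the same thing with fixed synapses. It also reaches the region $\theta>1$, which depression of the excitatory-to-excitatory synapses cannot. By (4), the mechanism has a measurable signature: asymptotically, $\mathrm{Cov}(a,\nu)=(\theta-1)\nu^e$.

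We have not treated the two end points of the window. It also remains open to extend Theorem 2 to leaky neurons, to pulses of finite width and to large $G$, and to prove asynchrony in the deterministic network.

## Supplementary Material

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $N$, $K$, $G$, the typical graph or the initial condition.

### The Necessary Condition

We prove Theorem 1. The bound on the column sums gives $|\langle X\nu\rangle_x|\le M\sqrt{\ln N}(\nu^e+\nu^i)$. Hence, with $n=\nu$ in (2),

$$
|\mu^x|\le B+M\sqrt{\ln N}\,(\nu^e+\nu^i).
$$

For large $N$, the first equation in (2) yields $\nu^i\le C(\nu^e+B/\sqrt N)$, and the second then yields (4).

If $\theta\notin[a_{\min},a_{\max}]$, the left side of (4) is at least $c\nu^e$. For large $N$ this absorbs the logarithmic term, and the last claim follows. ∎

### Long-Time Analysis of the Spiking Network

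We prove Theorem 2. Since $\delta\ge2N^{-1/4}$, a small $\delta$ makes $G$ small and $N$ large.

*Step 1: the self-consistent solution.* For excitatory neurons, put $\kappa_j=a_j-\theta$ and $\eta_j=\omega_j-\omega(\theta)$. These have the same sign, and $c|\kappa_j|\le|\eta_j|\le C|\kappa_j|$. Define

$$
F(y)=\big\langle\kappa\,[y+\eta]^+/d\big\rangle_e .
$$

This function is $C$-Lipschitz. It is concave on $y\ge0$, because there the terms with $\kappa_j\ge0$ are linear and the others are concave.

Since $\theta<a_{\max}$, we have $F(0)\ge c$. Since $\theta>a_d$, the slope of $F$ is at most $-c$ for $y\ge\max|\eta_j|$. So $F$ has a unique positive zero $\lambda$, and both $\lambda$ and $\langle\nu^*\rangle_e$ lie in $[c,C]$. With $c_0=F(0)/\lambda\ge c$, concavity gives

$$
F(y)\ge c_0(\lambda-y)\ \text{ on }[0,\lambda],\qquad F(y)\le -c_0(y-\lambda)\ \text{ on }[\lambda,\infty). \tag{10}
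$$

*Step 2: rescaling.* We use a fluid limit at fixed $N$, a device from queueing theory [15]. Parametrize the trajectory by $s=t+\langle n\rangle$. During a spike of neuron $j$, we freeze $t$ and let $n_j$ grow linearly over an $s$-interval of length $1/N$. This gives a Lipschitz path for all $s\ge0$, even if infinitely many spikes were to occur in finite time.

By the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which $(t(Ts),n(Ts))/T$ converges uniformly for $s\in[0,1]$. From now on, $(t,n)$ denotes such a limit and a dot denotes $\mathrm d/\mathrm ds$. Its components are nondecreasing and Lipschitz, and they vanish at $s=0$. With $E=\langle n\rangle_e$ and $I=\langle n\rangle_i$, we have $\dot t+\dot E+\dot I=1$ almost everywhere.

The rescaled phases converge to $w_j=\omega_jt+G(Jn)_j-d_jn_j$. Let $W$ be the maximum of $0$ and the excitatory $w_j$. The firing rule has three consequences.

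- Every inhibitory $w_j$ is at most $0$. Indeed, an inhibitory phase rises only in free evolution or during an excitatory spike, and both start with that phase below threshold.
- If $W(s)>0$, then $t$ is constant near $s$.
- The count $n_j$ is constant near $s$ if $j$ is inhibitory with $w_j(s)<0$, or excitatory with $w_j(s)<W(s)$.

Put $\xi=GXn$ and $P=\langle\kappa n\rangle_e$, and define

$$
U=\omega(\theta)t+G\mu^e-W,\qquad V=\omega^it+G\mu^i .
$$

Set $L_j=U+\eta_jt$ for excitatory neurons, and $L_j=V-(\omega^i-\omega_j)t$ for inhibitory ones. Write $u=\dot U$, $v=\dot V$ and $\ell_j=\dot L_j$.

The quantity $d_jn_j-L_j-\xi_j$ equals $W-w_j$ for excitatory and $-w_j$ for inhibitory neurons. It is therefore nonnegative, and it vanishes where $\dot n_j>0$. A nonnegative function has zero derivative at any interior zero where it is differentiable. Thus

$$
d_jn_j\ge L_j+\xi_j, \tag{11}
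$$

and, for almost every $s$,

$$
\dot n_j>0\ \Rightarrow\ d_j\dot n_j=\ell_j+\dot\xi_j,\qquad\qquad \dot t>0\ \Rightarrow\ \dot W=0. \tag{12}
$$

Finally, with $\Lambda_x=G\beta^x_x\sqrt N$ and $\Omega=\omega(\theta)-r\omega^i>0$, Eq. (2) becomes

$$
V=\omega^it+\Lambda_i(qE-I), \tag{13}
$$

$$
U+W=\Omega t+rV+\Lambda_eP. \tag{14}
$$

Note that $1/\Lambda_x\le C\delta$ and that $\Lambda_e/\Lambda_i$ is a constant.

*Step 3: $U$ and $V$ hardly decrease.* Let $\Sigma=\langle\ell^+\dot n\rangle$. Multiplying (12) by $\dot n_j$ and summing gives $\|\dot n\|^2\le\Sigma+GM\|\dot n\|^2$. If $\dot n_j>0$ and $\ell_j<0$, then (12) gives $\dot n_j+\ell_j^-\le\dot\xi_j$, so $\ell_j^-\dot n_j\le\dot\xi_j^2/4$. For small $G$ we obtain

$$
\|\dot n\|^2\le2\Sigma,\qquad \langle\ell^-\dot n\rangle\le CG^2\Sigma,\qquad \Sigma\le(u^++C\dot t)\dot E+v^+\dot I, \tag{15}
$$

where the last bound follows from the definition of $\ell_j$.

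Suppose that $v<0$. Then (13) gives $\dot I>q\dot E$. Since $\ell_j\le v$ for inhibitory neurons, (15) gives $v^-\dot I\le CG^2(u^++\dot t)\dot E$. Hence, almost everywhere,

$$
v^-\le CG^2(u^++\dot t). \tag{16}
$$

Now suppose that $u<0$, so that $v^-\le CG^2\dot t$. If $\dot t>0$, then (12) and (14) give $\Lambda_e\dot P\le-\Omega\dot t/2$. Also $\dot P\ge-\theta\dot E$. Whether or not $\dot t$ vanishes, we therefore have

$$
\dot t\,\dot P\le0,\qquad \dot t\le C\Lambda_e\dot E .
$$

By (13), $\dot I\le q\dot E+C\dot t/\Lambda_i\le C\dot E$. In particular $\dot E>0$, since $\dot t+\dot E+\dot I=1$. Using $\dot t\dot P\le0$ and then $u<0$,

$$
\dot t\langle\eta^+\dot n\rangle_e\le C\dot t\langle\kappa^+\dot n\rangle_e\le C\dot t\langle\kappa^-\dot n\rangle_e\le C\dot t\langle\eta^-\dot n\rangle_e\le C\langle\ell^-\dot n\rangle_e .
$$

Every excitatory neuron satisfies $u^-\le\ell_j^-+\eta_j^+\dot t$. Multiplying by $\dot n_j$, summing and using (15), we get $u^-\dot E\le CG^2(\dot t+v^+)\dot E$. Hence, almost everywhere,

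$$
u^-\le CG^2(v^++\dot t). \tag{17}
$$

*Step 4: bounds uniform in $N$.* From now on, integrals run over $s\in[0,1]$, and $t,n,\xi,L,U,V,W,E,I,P$ without a dot are evaluated at $s=1$.

Let $Q=1+\int(u^++v^+)$, which is finite. By (15), $\|\dot n\|\le C(1+u^++v^+)$, so $\int\|\dot\xi\|\le CGQ$. Averaging (11) over each population gives $U,V\le C+CGQ$. By (16) and (17),

$$
Q=1+U+V+\int(u^-+v^-)\le C+CGQ .
$$

Thus $Q\le C$ for small $G$, and

$$
\int(|u|+|v|)\le C,\qquad \int\big(u^-+\|\dot\xi\|\big)\le CG. \tag{18}
$$

Put $\zeta_j=\int|\dot\xi_j|$. Then $|\xi_j|\le\zeta_j$, and Minkowski's inequality gives $\|\zeta\|\le CG$.

*Step 5: the activity cannot fall short.* For excitatory neurons, let $h_j=\ell_j^+-d_j\dot n_j$. By (12), $h_j^-\le|\dot\xi_j|$. If $\kappa_j>0$, then $\ell_j\ge u$, and (11) gives

$$
\int h_j=L_j-d_jn_j+\int\ell_j^-\le\zeta_j+\int u^- .
$$

For these neurons, therefore, $\int h_j^+\le2\zeta_j+\int u^-$. Consequently the nonnegative function $R=\langle(\kappa^+h^++\kappa^-h^-)/d\rangle_e$ satisfies

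$$
\int R\le CG,\qquad \dot P\ge\langle\kappa\ell^+/d\rangle_e-R .
$$

Let $Y=U-\lambda t$. Where $\dot t=0$, we have $\dot Y^-=u^-$. Where $\dot t>0$ and $\dot Y<0$, the Lipschitz bound on $F$ and (10) give

$$
\langle\kappa\ell^+/d\rangle_e=\dot t\,F(u/\dot t)\ge\dot t\,F(u^+/\dot t)-Cu^-\ge c_0\dot Y^--Cu^- .
$$

At the same points, (12) and (14) give $\Lambda_e\dot P\le|u|+r|v|$. In all cases,

$$
\dot Y^-\le C\Big(R+u^-+\frac{|u|+|v|}{\Lambda_e}\Big),\qquad\text{so}\qquad \int\dot Y^-\le C\delta. \tag{19}
$$

*Step 6: the activity cannot overshoot.* For excitatory neurons, (12) gives $d_j\dot n_j\le\dot Y^++d_j\nu_j^*\dot t+|\dot\xi_j|$. We integrate this and use (19). Together with (11) and $n_j\ge0$, this gives, at $s=1$,

$$
L_j^+-\zeta_j\le d_jn_j\le d_j\nu_j^*t+Y+C\delta+\zeta_j,\qquad L_j=Y+(\lambda+\eta_j)t. \tag{20}
$$

When $\kappa_j>0$, we have $d_j\nu_j^*t+Y=L_j\le L_j^+$. Using the upper bound for these neurons and the lower bound for the others,

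$$
P\le\langle\kappa L^+/d\rangle_e+C\delta .
$$

Suppose that $Y>0$. For $t>0$, the average on the right equals $tF(\lambda+Y/t)$, which is at most $-c_0Y$ by (10). The same bound holds for $t=0$ by continuity. On the other hand, (14), (18) and $W\ge0$ give $P\ge-C/\Lambda_e$. Hence $Y\le C\delta$, and with (19) we have $|Y|\le C\delta$.

Equations (20) and (13) now yield

$$
\langle(n-\nu^*t)^2\rangle_e^{1/2}\le C\delta,\qquad |I-qE|\le C\delta. \tag{21}
$$

Since $1=t+E+I\le Ct+C\delta$, it follows that $t\ge c$.

*Step 7: return to the network.* Every rescaled limit has $t(1)\ge c$. Physical time therefore grows at least linearly in $s$ along the original trajectory. So only finitely many spikes occur in finite time, and $n(t)/t$ is bounded as $t\to\infty$.

Let $\nu$ be a limit point, attained along times $t_k\to\infty$. Let $T_k$ be the value of $s$ once all spikes up to time $t_k$ have been emitted. All phases are then below threshold. Any rescaled limit along $T_k$ therefore has $W(1)=0$ and $\nu=n(1)/t(1)$.

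The first two bounds in (7) follow from (21). For the third, $G\mu^e=U-\omega(\theta)t$, $G\mu^i=V-\omega^it$ and $\|\xi\|$ are all bounded by (18). ∎

### The Diluted Binary Network

We prove Theorem 3.

*The limit $N\to\infty$.* We use the tree argument of Refs. [1, 16]. Initial states are drawn independently, each depending only on the neuron's own parameters.

The history of a neuron up to time $T$ is determined by following its inputs backwards through successively earlier updates. Each neuron has on average at most $2K$ inputs, whatever its own parameters. The expected number of neurons reached is therefore bounded in terms of $K$, $\tau$ and $T$. Since $\mathbb Ea^2<\infty$, the probability of reaching some neuron along two different paths vanishes as $N\to\infty$.

Any fixed set of neurons thus behaves as the roots of independent trees, which proves (ii). In such a tree, the inputs of a neuron are independent of each other, and of its own parameters, clock and initial state.

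The excitatory inputs of an excitatory neuron are sampled with weight $a$. This weighting shifts the mean of $\omega$ by $\gamma$ and leaves it Gaussian with the same variance. Let $m_1=\mathbb ES$ and $m_2=\mathbb E[aS]$ for excitatory neurons, and $m_3=\mathbb ES$ for inhibitory ones. At any given time, the synaptic currents are distributed as

$$
H^e=\frac{g^e_e\Pi(Km_2)-g^e_i\Pi(Km_3)}{\sqrt K},\qquad H^i=\frac{g^i_e\Pi(Km_1)-g^i_i\Pi(Km_3)}{\sqrt K},
$$

where the $\Pi$ are independent Poisson variables with the indicated means. Therefore

$$
\dot m_1=\Psi_1-m_1,\qquad \dot m_2=\Psi_2-m_2,\qquad \tau\dot m_3=\Psi_3-m_3,
$$

where dots now denote time derivatives and

$$
\Psi_1=\mathbb E\,\Phi\Big(\frac{\bar\omega^e+H^e}{\Delta}\Big),\quad
\Psi_2=\mathbb E\,\Phi\Big(\frac{\bar\omega^e+\gamma+H^e}{\Delta}\Big),\quad
\Psi_3=\mathbb E\,\Phi\Big(\frac{\bar\omega^i+H^i}{\Delta}\Big).
$$

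*The fixed point.* Put $\epsilon=K^{-1/2}$, and use the coordinates $m=m_1$ and $\mu^x=\mathbb EH^x$. Then $m_2=\theta m+\epsilon(\mu^e-r\mu^i)/g^e_e$ and $m_3=qm-\epsilon\mu^i/g^i_i$. The equations become

$$
\begin{aligned}
\dot m&=\Psi_1-m,\\
\epsilon\dot\mu^e&=g^e_e(\Psi_2-m_2)-g^e_i(\Psi_3-m_3)/\tau,\\
\epsilon\dot\mu^i&=g^i_e(\Psi_1-m)-g^i_i(\Psi_3-m_3)/\tau .
\end{aligned} \tag{22}
$$

As $\epsilon\to0$, each $\Psi_l$ converges to $\Phi(y_l)$, where

$$
y_1=\frac{\bar\omega^e+\mu^e}{\sigma_e},\qquad y_2=y_1+\frac\gamma{\sigma_e},\qquad y_3=\frac{\bar\omega^i+\mu^i}{\sigma_i},
$$

and $\sigma_i^2=\Delta^2+[(g^i_e)^2+(g^i_i)^2q]m$.

This convergence holds in $C^1$ on compact sets with $m>0$. Indeed, $\Psi_l=\frac12+\frac1\pi\int_0^\infty\mathrm{Im}\,f(k)\,\mathrm dk/k$, where $f$ is the characteristic function of the total input. An input population with activity $m_b$ and signed coupling $g$ contributes, apart from its mean, the term $m_b(e^{\mathrm ikg\epsilon}-1-\mathrm ikg\epsilon)/\epsilon^2$ to $\ln f$. This term has nonpositive real part, is $O(k^2)$, and tends to $-m_bg^2k^2/2$. The integrand and its first derivatives are thus dominated by $C(1+k)e^{-\Delta^2k^2/2}$.

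At $\epsilon=0$, the right sides of (22) vanish exactly when $\Phi(y_1)=m$, $\Phi(y_2)=\theta m$ and $\Phi(y_3)=qm$. The first two conditions give (9). If $qm<1$, the first and third then determine finite values of $\mu^e$ and $\mu^i$.

Let $\mathcal D(m)=y_2-y_1$ be the left side of (9). The ratio

$$
\mathcal R(y)=\frac{\Phi(y)}{\Phi'(y)}=\int_0^\infty e^{yz-z^2/2}\,\mathrm dz
$$

increases strictly and vanishes at $-\infty$. Hence $m\mathcal D'(m)=\mathcal R(y_2)-\mathcal R(y_1)>0$. Moreover, $\ln\theta=\int_{y_1}^{y_2}\mathrm dy/\mathcal R(y)$ gives $\mathcal D\le\mathcal R(y_2)\ln\theta$, which tends to $0$ with $m$. So $\mathcal D$ increases from $0$ to $\infty$ on $(0,1/\theta)$. The right side of (9) is positive and decreasing, so $m_\circ$ exists and is unique.

*Stability.* At this point, put $f_1=\Phi'(y_1)/\sigma_e$, $f_2=\Phi'(y_2)/\sigma_e$ and $f_3=\Phi'(y_3)/\sigma_i$. The derivative of the last two right sides of (22) with respect to $(\mu^e,\mu^i)$ is

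$$
\mathcal B=\begin{pmatrix}g^e_ef_2&-g^e_if_3/\tau\\ g^i_ef_1&-g^i_if_3/\tau\end{pmatrix}.
$$

Its determinant is $g^e_eg^i_if_3(\theta f_1-f_2)/\tau$, which is positive because $\mathcal D'>0$. Its trace is negative when

$$
\tau<\tau_c:=\frac{g^i_if_3}{g^e_ef_2}. \tag{23}
$$

On the curve where those two right sides vanish, $\Psi_2=\theta\Psi_1$, that is, $\mathcal D(\Psi_1)=\gamma/\sigma_e(m)$. Along this curve $\Psi_1$ decreases with $m$. The Schur complement of $\mathcal B$ in the full derivative is $\mathrm d\Psi_1/\mathrm dm-1$, taken along the curve, and is therefore negative.

The zero is thus nondegenerate, and by $C^1$ convergence it persists for small $\epsilon$. One eigenvalue of the linearization of (22) tends to the Schur complement. The other two, multiplied by $\epsilon$, tend to the eigenvalues of $\mathcal B$. All three have negative real parts for large $K$, which proves (i).

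*Persistent fluctuations.* We initialize each neuron by one update, using an independent current drawn from the fixed-point law of $H^e$ or $H^i$. Then $m_1,m_2,m_3$ remain constant. The argument below is a quantitative version of the square-root instability of the frozen state found in Ref. [1].

Let $\chi(t,t')$ be the probability that an inhibitory neuron has different states at times $t$ and $t'$. Split the inputs of any neuron according to whether they are active at both times or at only one. Poisson splitting and the constancy of the activities give

$$
H(t)=Z_0+Z,\qquad H(t')=Z_0+Z',
$$

with $Z_0,Z,Z'$ independent. Here $Z_0$ has bounded mean and variance, while $Z$ and $Z'$ are centered and have the same law. The variance $\mathcal V$ of $Z-Z'$ satisfies $c\chi(t,t')\le\mathcal V\le C$. The fourth moment of $Z-Z'$ is at most $3\mathcal V^2+C\mathcal V/K$, so Hölder's inequality gives

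$$
\mathbb E|Z-Z'|\ge\frac{\mathcal V}{\sqrt{3\mathcal V+C/K}} .
$$

Updates at the two times disagree with probability $\mathbb E|\Gamma(Z)-\Gamma(Z')|$, where $\Gamma(z)=\mathbb P(\omega+Z_0+z>0)$. The function $\Gamma$ is increasing, and $\Gamma'\ge c_A>0$ on any fixed interval $[-A,A]$. Clipping $Z$ and $Z'$ to this interval lowers $\mathbb E|Z-Z'|$ by at most $2\,\mathbb E(|Z|-A)^+\le\mathcal V/(4A)$. For a large fixed $A$, the probability of disagreement is therefore at least

$$
c\,\psi\big(\chi(t,t')\big),\qquad \psi(y)=\frac{y}{\sqrt{y+1/K}}. \tag{24}
$$

The function $\psi$ is increasing and at most $1$ on $[0,1]$. If one of the two updates is the initialization, the two currents are independent. Then $\mathcal V\ge c$, and the same argument gives a probability of disagreement of at least $c$.

For $T\ge1$, let $\chi_T$ be the infimum of $\chi(t,t')$ over $0\le t'\le t-1$ and $t\le T$. It is positive. Indeed, with probability at least $ce^{-T/\tau}$ a neuron's clock is silent before $t'$ and rings in $(t-1,t]$, so that its initialization is compared with an update.

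For such $t$ and $t'$, with probability at least $c$ the clock rings in $(t-1,t]$ and does not ring in $(t'-1,t']$. The updates that determine the two states are then at least one time unit apart, or the earlier one is the initialization. By (24), a neuron of either population satisfies

$$
\mathbb P[S(t)\ne S(t')]\ge c\,\psi(\chi_T). \tag{25}
$$

For inhibitory neurons this reads $\chi_T\ge c\,\psi(\chi_T)$. Since $\chi_T>0$, it gives $\chi_T\ge c^2-1/K$, uniformly in $T$. Inserting this in (25) proves (iii) for large $K$. ∎
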